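\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Non-uniqueness of invariant measures]
{Stochastic $p$-Laplace equation with multiplicative noise: non-uniqueness of invariant measures and arbitrarily slow mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 37L40, 35K92, 37A25, 60G51}
\keywords{Stochastic $p$-Laplace equation, Multiplicative noise, L\'evy noise, Invariant measure, Non-uniqueness, Mixing rate.}

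\begin{document}
\begin{abstract}
For $p>2$, the $p$-Laplace equation with Dirichlet boundary condition has a globally attracting equilibrium, and it remains uniquely ergodic under additive noise. We show that Lipschitz multiplicative It\^o noise can destroy unique ergodicity. For every $p>2$ we construct space-dependent noise coefficients for which there are continuum many ergodic invariant measures, in three settings: on an interval, with a deterministic force and one Brownian motion, the Lipschitz constants being arbitrarily small; on an interval, with no force and a compensated Poisson noise of arbitrarily small intensity; and on any bounded domain in any dimension, with a bounded force and two compensated Poisson processes. On an interval we also construct uniquely ergodic equations which approach equilibrium more slowly than any prescribed rate. This contrasts with the porous medium equation, for which Dareiotis, Gess and Tsatsoulis proved unique ergodicity with a rate that does not depend on the noise. The unforced equation with purely Brownian noise is left open.
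\end{abstract}
\maketitle

\section{Introduction}
Let $D\subset\R^d$ be a bounded domain and $p>2$. On a stochastic basis $(\Omega,\mathcal F,\mathbb P,\{\mathcal F_t\}_{t\ge0})$, consider a Brownian motion $W$ and an independent Poisson random measure $N({\rm d}z,{\rm d}t)$ on a mark space ${\tt E}$ with intensity $m({\rm d}z)\dd t$. Write $\widetilde N$ for the compensated measure. We are concerned with the uniqueness of invariant measures for
\begin{equation}\label{eq:main}
\begin{aligned}
{\rm d}u-\Delta_pu\dd t&=f\dd t+{\tt h}(x,u)\dd W(t)+\int_{\tt E}\eta(x,u;z)\,\widetilde N({\rm d}z,{\rm d}t)&&\text{in }(0,\infty)\times D,\\
u&=0&&\text{on }(0,\infty)\times\partial D,\\
u(0,\cdot)&=u_0&&\text{in }D.
\end{aligned}
\end{equation}
Here $\Delta_pu={\rm div}(|\nabla u|^{p-2}\nabla u)$, the force $f=f(x)$ is deterministic, and ${\tt h},\eta$ are Lipschitz functions such that $\xi\mapsto\xi+\eta(x,\xi;z)$ is non-decreasing.

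There are good reasons to expect uniqueness. The drift is strongly monotone, so that without noise all solutions converge to one equilibrium at the rate $t^{-1/(p-2)}$. The noise has mean zero and preserves the order of solutions. It also drops out of the $L^1$-estimate, so the expected $L^1$-distance of two solutions never increases. Finally, the boundary is absorbing.

In \cite{KM}, Kavin and Majee considered a class of equations with L\'evy noise modelled on \eqref{eq:main}; see also \cite{VZ}. They proved path-wise uniqueness by the $L^1$-method and showed that an invariant measure exists, without addressing its uniqueness. For additive Wiener noise, uniqueness and the rate $t^{-1/(p-2)}$ can be found in Liu \cite{Liu}. We refer to \cite{LT,GT} for $p<2$ and to Barrera and T\"olle \cite{BT} for a recent account of the known mixing rates. Wang \cite{Wang} allowed a Lipschitz multiplicative term, provided that a non-degenerate additive noise is also present.

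The closest result for purely multiplicative noise is due to Dareiotis, Gess and Tsatsoulis \cite{DGT}. They treated the Dirichlet problem for the porous medium operator $\Delta(|u|^{r-1}u)$, $r>1$, with noise $\sum_k\sigma^k(x,u)\dd W_k$. With no smallness or non-degeneracy assumption, they obtained a unique invariant measure and the mixing rate $t^{-1/(r-1)}$ in a weighted $L^1$-norm. The underlying computation concerns the difference of two solutions, from which a force would cancel. A related theorem for a class of scalar conservation laws is in \cite{DZZ}. SPDEs with several invariant measures are known when the drift is not dissipative in some directions, see e.g.\ \cite{FFRS}, but the drift of \eqref{eq:main} has no such direction.

\subsection{Aim and outline of the paper}
Our aim is to show that, for every $p>2$, the expected uniqueness is false. We construct equations \eqref{eq:main} with continuum many ergodic invariant measures
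\begin{itemize}
\item[i)] for $d=1$, with a force and one Brownian motion;
\item[ii)] for $d=1$, with no force and pure jump noise, within the assumptions of \cite{KM};
\item[iii)] for every bounded domain, with a force and two Poisson processes.
\end{itemize}
We also show, for $d=1$, that iv) no general mixing rate holds when the invariant measure is unique.

The difference from \cite{DGT} lies in the flux. For the heat and porous medium equations the flux is a gradient, so a periodic oscillation carries no net flux. For the $p$-Laplacian it does: steep slopes count more than gentle ones. A noise which keeps renewing a suitable oscillation can therefore pump mass up the mean gradient. We arrange such oscillations self-similarly near a point and obtain a random supersolution whose free boundary never moves, for any realization of the noise. A reflection then produces a solution which lies above the equilibrium and conserves its mass exactly.

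Some ingredients have a history. Transport generated by unbiased noise is known in physics as the ratchet effect \cite{Reimann}. The failure of conservation of the first moment for the $p$-Laplacian underlies the anomalous self-similar solution of Bernis, Hulshof and V\'azquez \cite{BHV}. The resonant coefficient in Lemma \ref{lem:resonance} is in the spirit of \cite{CDS,CZ}, and Section \ref{sec:slow} uses the $L^1$-method as in \cite{KM}.

The paper is arranged as follows. Section \ref{sec:frame} contains the assumptions and the main results. In Section \ref{sec:reduction} we reduce non-uniqueness to the existence of a confining supersolution. This supersolution is constructed in Section \ref{sec:brown} for Brownian noise and in Section \ref{sec:levy} for L\'evy noise. Section \ref{sec:dim} deals with arbitrary domains, and Section \ref{sec:slow} with slow mixing.

\section{Technical framework and statement of the main results}\label{sec:frame}
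The letter $C$ denotes a positive constant which may change from line to line. We write $\|\cdot\|_q$ for the $L^q$-norm in space, $x_+=\max(x,0)$, and
\begin{equation}\label{eq:alpha}
A(q)=|q|^{p-2}q,\qquad\alpha=\frac p{p-2}>1,\qquad\text{so that}\quad(\alpha-1)(p-2)=2,\quad(\alpha-1)(p-1)=\alpha+1.
\end{equation}
Recall that $|A(q)-A(r)|$ is comparable to $(|q|+|r|)^{p-2}|q-r|$. In particular $(A(q)-A(r))(q-r)\ge C^{-1}|q-r|^p$.

\subsection{Technical assumptions}
All equations in this paper satisfy the following.
\begin{itemize}
\item[{\bf A.1}] $p>2$ and $f\in L^\infty(D)$.
\item[{\bf A.2}] $W$ is a Brownian motion in $\R^l$ for some finite $l$, and ${\tt h}:\overline D\times\R\to\R^l$ is Lipschitz continuous.
\item[{\bf A.3}] ${\tt E}$ is a finite set and $m({\tt E})<\infty$. Each $\eta(\cdot,\cdot;z)$ is Lipschitz continuous on $\overline D\times\R$, and there is $\lambda^*\le1$ such that $|\eta(x,\xi;z)-\eta(x,\xi';z)|\le\lambda^*|\xi-\xi'|$.
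\end{itemize}
The \emph{equilibrium} is the unique $v\in W_0^{1,p}(D)$ with $-\Delta_pv=f$.

\subsection{Notion of solution and invariant measure}
\begin{defi}
Let $u_0\in L^2(D)$. A strong solution of \eqref{eq:main} is an adapted c\`adl\`ag $L^2(D)$-valued process $u$, with values in $W_0^{1,p}(D)$ for a.e.\ $t$, such that
\begin{equation}\label{eq:class}
\E\Big[\sup_{t\le T}\|u(t)\|_2^2+\int_0^T\|u(t)\|_{W^{1,p}}^p\dd t\Big]<\infty\quad\text{for all }T>0,
\end{equation}
and the time-integrated form of \eqref{eq:main} holds a.s.\ in the sense of distributions on $D$.
\end{defi}
We use the following standard facts from the theory of monotone equations \cite{Gy,LR}. Under {\bf A.1}--{\bf A.3} there is a unique strong solution $u(t,u_0)$, and $P_t\phi(u_0)=\E[\phi(u(t,u_0))]$ defines a Markov and Feller semigroup on $L^2(D)$. Since $p>2$, It\^o's formula for $\|u\|_2^2$ and Poincar\'e's inequality give
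\begin{equation}\label{eq:energy}
\E\int_0^T\|\nabla u(t,u_0)\|_p^p\dd t\le C(\|u_0\|_2^2+T).
\end{equation}
Hence the averages $\frac1T\int_0^TP_t^*\delta_{u_0}\dd t$, $T\ge1$, are tight. By the Krylov--Bogoliubov theorem \cite{DZ}, their limit points as $T\to\infty$ are invariant measures. Invariant measures are always probability measures, and each of them is a mixture of ergodic ones.

\subsection{Main theorems}
\begin{thm}[Brownian noise]\label{thm:brown}
Let $p>2$, $D=(0,1)$ and $\eps>0$. There exist bounded functions $f:\overline D\to\R$ and ${\tt h}:\overline D\times\R\to\R$, with Lipschitz constants at most $\eps$ and with ${\tt h}(x,v(x))=0$, such that the Dirichlet problem for
\[
{\rm d}u=(\Delta_pu+f)\dd t+{\tt h}(x,u)\dd W,
\]
driven by one real Brownian motion, has the following properties.
\begin{itemize}
\item[(i)] There is a Lipschitz initial datum $u_0\ne v$ such that, almost surely, $u(t,u_0)\ge v$ and $\|u(t,u_0)-v\|_1=\|u_0-v\|_1$ for all $t\ge0$.
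\item[(ii)] There are continuum many ergodic invariant measures.
\end{itemize}
\end{thm}

With jumps, no force is needed.

\begin{thm}[L\'evy noise, no force]\label{thm:levy}
Let $p>2$, $D=(0,1)$ and $\eps>0$. There exist ${\tt E}$, $m$ and a bounded $\eta$ satisfying {\bf A.3}, with $\lambda^*<1$, $m({\tt E})\le\eps$ and $\eta(x,0;z)=0$, such that the Dirichlet problem for
\[
{\rm d}u=\Delta_pu\dd t+\int_{\tt E}\eta(x,u;z)\,\widetilde N({\rm d}z,{\rm d}t)
\]
has the properties {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:brown}, with $v=0$.
\end{thm}

\begin{thm}[Arbitrary domains]\label{thm:dim}
Let $p>2$, $d\ge1$, and let $D\subset\R^d$ be any bounded domain. There exist $f\in L^\infty(D)$, and $m,\eta$ satisfying {\bf A.3} with ${\tt E}=\{+,-\}$ and $\lambda^*=1$, such that \eqref{eq:main} with ${\tt h}=0$ has the invariant measure $\delta_v$ and continuum many further ergodic invariant measures, each consisting of two atoms.
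\end{thm}

\begin{thm}[Arbitrarily slow mixing]\label{thm:slow}
Let $p>2$, $D=(0,1)$, and let $\rho:[0,\infty)\to(0,\infty)$ tend to zero at infinity. There exist Lipschitz functions $f$ and ${\tt h}$, with $l=2$, such that \eqref{eq:main} with $\eta=0$ has the following properties.
\begin{itemize}
\item[(i)] $\delta_v$ is the only invariant measure, and $\E\|u(t,u_0)-v\|_1\to0$ for every $u_0\in L^2(D)$.
\item[(ii)] For some Lipschitz $u_0$, one has $\E\|u(t,u_0)-v\|_1\ge\rho(t)$ for all sufficiently large $t$.
\end{itemize}
The same can be achieved with $f=0$, $l=1$ and a jump term satisfying {\bf A.3} with $\lambda^*<1$.
\end{thm}

\begin{rem}
The equation of Theorem \ref{thm:levy} belongs to the class studied in \cite{KM}, so the invariant measure obtained there need not be unique. Theorem \ref{thm:brown} shows that a small Lipschitz constant of the noise does not imply uniqueness. For $p=2$, on the other hand, the weighted $L^1$-estimate gives exponential mixing for noise of any size \cite[Remark 1.1]{DGT}.
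\end{rem}

\begin{rem}
Our noise coefficients depend on $x$, are only Lipschitz, and are specially designed. Section \ref{sec:slow} shows that in Theorems \ref{thm:brown} and \ref{thm:levy} an arbitrarily weak additional noise restores uniqueness. For purely Brownian noise, we do not know whether non-uniqueness can occur when $f=0$ or when $d\ge2$.
\end{rem}

\section{From a confining supersolution to many invariant measures}\label{sec:reduction}
In this section $d=1$, so that $\Delta_pu=(A(u_x))_x$.

\subsection{Comparison principle}
\begin{defi}
Let $I$ be an open interval, and let $Y$ be an adapted c\`adl\`ag $L^2(I)$-valued process satisfying \eqref{eq:class} on $I$. Consider the distribution on $I$ given by
\[
K(t)=Y(t)-Y(0)-\int_0^t(\Delta_pY+f)\dd s-\int_0^t{\tt h}(x,Y)\dd W-\int_0^t\!\!\int_{\tt E}\eta(x,Y(s-);z)\,\widetilde N({\rm d}z,{\rm d}s).
\]
We call $Y$ a \emph{solution on $I$} if $K=0$. We call it a \emph{supersolution on $I$} if $K$ is a c\`adl\`ag $L^2(I)$-valued process which is non-decreasing in $t$. No boundary condition is implied.
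\end{defi}

\begin{lem}\label{lem:comparison}
Assume {\bf A.1}--{\bf A.3} on a bounded interval $I$. Let $y$ be a solution and $Y$ a supersolution on $I$. If $y(0)\le Y(0)$, and $y\le Y$ at both end points of $I$ for a.e.\ $t$, then $y\le Y$ for all $t$, almost surely.
\end{lem}
\begin{proof}
Put $X=y-Y$ and $\Upsilon(r)=r_+^2$. Let $[A]=A(y_x)-A(Y_x)$, and let $[{\tt h}]$ and $[\eta]$ be the corresponding differences of the noise coefficients. Mollify the equation for $X$ in space and apply the scalar It\^o formula to $\Upsilon$ at each point. As $\Upsilon$ is non-decreasing, the contribution of $K$ is non-positive. Integrate against $0\le\chi\in C_c^\infty(I)$, take expectations and remove the mollification. This gives
\begin{align*}
\E\int_I\Upsilon(X(t))\chi\dd x\le\E\int_0^t\!\!\int_I\Big(&-2[A]\,(X_+\chi)_x+{\bf 1}_{X>0}\,|[{\tt h}]|^2\chi\\
&+\chi\int_{\tt E}\big(\Upsilon(X+[\eta])-\Upsilon(X)-2X_+[\eta]\big)\,m({\rm d}z)\Big)\dd x\dd s,
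\end{align*}
where we used that $[{\tt h}]=0$ on $\{X=0\}$. We have $[A]X_x\ge0$, $|[{\tt h}]|\le C|X|$ and $|[\eta]|\le|X|$. The last bound implies $\Upsilon(X+[\eta])\le4\Upsilon(X)$. Now let $\chi\uparrow1$ along the usual boundary cut-offs. Since $X_+\in W_0^{1,p}(I)$, the term containing $\chi'$ tends to zero by Hardy's inequality. Thus $\E\|X_+(t)\|_2^2\le C\int_0^t\E\|X_+\|_2^2\dd s$, and Gronwall's lemma applies.
\end{proof}

\subsection{A solution with constant mass}
\begin{defi}\label{defi:confining}
Let $f_0,{\tt h}_0,\eta_0$ be Lipschitz coefficients defined for $x\le1$, with $\eta_0$ as in {\bf A.3}. Suppose that $f_0(x)=0$ for $x\le0$ and for $x=1$. Define $v_0$ by $v_0(0)=0$ and $A(v_0')=-\int_0^xf_0$. The coefficients are called \emph{confining} if, for some $c>0$, the set
\[
\mathcal H=\Big\{(x,\xi):\ x\le1,\quad\tfrac45\,c\,x_+^\alpha\le\xi-v_0(x)\le\tfrac65\,c\,x_+^\alpha\Big\}
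\]
has the following properties:
\begin{itemize}
\item[a)] ${\tt h}_0$ and $\eta_0$ vanish outside $\mathcal H$;
\item[b)] there is a supersolution $Y$ on $(-1,1)$ whose graph lies in $\mathcal H$ for all $t$, almost surely.
\end{itemize}
\end{defi}
By continuity, ${\tt h}_0$ and $\eta_0$ then vanish for all $x\le0$. Also $Y=0$ for $x\le0$.

\begin{prop}\label{prop:block}
Given confining coefficients, there are bounded Lipschitz coefficients $f,{\tt h},\eta$ defined for $x\in\R$, a Lipschitz function $v$ with $-\Delta_pv=f$ on $\R$, and a solution $U$ on $\R$ with deterministic Lipschitz initial datum, such that:
\begin{itemize}
\item[(i)] $f,{\tt h},\eta,v$ and $U$ vanish for $x\notin(0,4)$, and ${\tt h},\eta$ vanish on the graph of $v$;
\item[(ii)] almost surely, $U(t)\ge v$ and $\int_\R(U(t)-v)\dd x=3c$ for all $t$.
\end{itemize}
The constant $\lambda^*$ is unchanged, and each of $f,{\tt h},\eta$ is zero if the corresponding given coefficient is zero.
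\end{prop}
\begin{proof}
{\bf Step (i): reflection of the coefficients.} Set
\[
v(x)=v_0(x)\ \ (x\le1),\qquad v(x)=2v_0(1)-v_0(2-x)\ \ (1\le x\le2),\qquad v(x)=v(4-x)\ \ (x\ge2).
\]
Then $v\in C^1(\R)$, because $v_0'(0)=0$. The function $f=-\Delta_pv$ is obtained from $f_0$ by odd reflection about $1$ and even reflection about $2$. It is Lipschitz since $f_0(1)=0$.

Put $M=\frac34c$. Let $\chi:(-\infty,1]\to[0,1]$ be Lipschitz, with $\chi(1)=1$ and $\chi(x)=0$ when $x_+^\alpha\le\frac{15}{16}$. Let $k_0(x,\xi)$ stand for ${\tt h}_0(x,v_0(x)+\xi)$ or for $\eta_0(x,v_0(x)+\xi;z)$, and define
\[
k(x,\xi)=k_0(x,\xi)-\chi(x)\,k_0(1,2M-\xi),\qquad x\le1.
\]
The second term is supported in $\frac3{10}c\le\xi\le\frac7{10}c$. Where $\chi\ne0$, the first term is supported in $\xi\ge\frac45cx^\alpha\ge\frac34c$. Hence $k$ has the same Lipschitz bound in $\xi$ as $k_0$, and $k=k_0$ whenever $(x,v_0(x)+\xi)\in\mathcal H$. Moreover,
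\[
k(x,0)=k(x,2M)=0,\qquad k(1,2M-\xi)=-k(1,\xi).
\]
Therefore
\[
k(x,\xi)=-k(2-x,2M-\xi)\ \ (1\le x\le2),\qquad k(x,\xi)=k(4-x,\xi)\ \ (x\ge2)
\]
is a Lipschitz extension with $k(x,0)=0$ on $\R$. We define ${\tt h}$ and $\eta$ as the functions $k(x,\xi-v(x))$. They agree with ${\tt h}_0,\eta_0$ on $\mathcal H$, so $Y$ is still a supersolution on $(-1,1)$. The function $v$ is a time-independent solution.

\noindent{\bf Step (ii): confinement.} Let $y$ be the solution on $(-1,1)$ with
\[
y(0,x)=v(x)+Mx_+^\alpha,\qquad y(t,-1)=0,\qquad y(t,1)=v(1)+M.
\]
It exists because the equation for $y-y(0)$ is a monotone equation in $W_0^{1,p}(-1,1)$. Since $0<M<\frac45c$, Lemma \ref{lem:comparison} gives $v\le y\le Y$. In particular,
\begin{equation}\label{eq:confined}
y=0\ \text{ on }(-1,0],\qquad0\le y-v\le2M.
\end{equation}

\noindent{\bf Step (iii): reflection of the solution.} Set $U=0$ outside $[0,4]$, and for $x\in[0,1]$ set
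\[
U(t,x)=U(t,4-x)=y(t,x),\qquad U(t,2-x)=U(t,2+x)=2(v(1)+M)-y(t,x).
\]
The pieces match continuously, so $U$ satisfies \eqref{eq:class} on $\R$. For $\phi\in C_c^\infty(\R)$ let
\[
\tilde\phi(x)=\phi(x)-\phi(2-x)-\phi(2+x)+\phi(4-x).
\]
The symmetries give
\[
\int_\R(U(t)-U(0))\phi=\int_0^1(y(t)-y(0))\tilde\phi,\quad
\int_\R A(U_x)\phi'=\int_0^1A(y_x)\tilde\phi',\quad
\int_\R{\tt h}(x,U)\phi=\int_0^1{\tt h}(x,y)\tilde\phi,
\]
and likewise for $f$ and $\eta$. We have $\tilde\phi(1)=0$. By \eqref{eq:confined}, all terms of the equation for $y$ vanish on $(-1,0)$. Hence we may cut $\tilde\phi$ off near $-1$ and use it as a test function for $y$. It follows that $U$ is a solution on $\R$.

Finally, $(U-v)(t,x)+(U-v)(t,2-x)=2M$ for $x\in[0,1]$. Together with \eqref{eq:confined}, this gives $U\ge v$ and $\int(U-v)=4M=3c$.
\end{proof}

\subsection{Scaling and superposition}
\begin{prop}\label{prop:many}
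Given confining coefficients and $\eps>0$, there are bounded Lipschitz coefficients on $D=(0,1)$ for which {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:brown} hold. The noise coefficients vanish on the graph of the equilibrium. The Lipschitz constants of $f$ and ${\tt h}$, and the total intensity $m({\tt E})$, are at most $\eps$. The last sentence of Proposition \ref{prop:block} remains valid.
\end{prop}
\begin{proof}
We start from the objects of Proposition \ref{prop:block}. For $\tau>0$ and $b=\tau^{1/(p-2)}$, the process $bU(\tau t)$ solves the equation with rescaled driving noise and data
\[
b\tau f,\qquad b\sqrt\tau\,{\tt h}(x,\xi/b),\qquad b\,\eta(x,\xi/b;z),\qquad\tau m.
\]
Taking $\tau$ small, we may assume that the required smallness holds.

For $n\ge1$ let $I_n=(2^{-n},2^{1-n})$, $r_n=2^{-n-2}$ and $s_n(x)=(x-2^{-n})/r_n$. On $\overline{I_n}$ take the coefficients
\[
r_n^\alpha f(s_n(x)),\qquad r_n^\alpha\,{\tt h}(s_n(x),r_n^{-\alpha}\xi),\qquad r_n^\alpha\,\eta(s_n(x),r_n^{-\alpha}\xi;z).
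\]
They vanish at the ends of $I_n$. Since $\alpha>1$, they fit together to bounded coefficients on $[0,1]$ with no larger Lipschitz constants. Put $v_n=r_n^\alpha v\circ s_n$ and $U_n(t)=r_n^\alpha U(t)\circ s_n$. By \eqref{eq:alpha}, both are solutions on $\R$ for the $n$-th set of coefficients, and both are supported in $\overline{I_n}$. From now on $v$ denotes the new equilibrium $\sum_nv_n$.

For $S\subset\{1,2,\dots\}$ define
\begin{equation}\label{eq:US}
U^S=\sum_{n\in S}U_n+\sum_{n\notin S}v_n.
\end{equation}
The terms live on disjoint intervals, and the series converges in the norms of \eqref{eq:class}. So $U^S$ is a strong solution of \eqref{eq:main} with Lipschitz initial datum. The numbers $M_n=\int(U_n(t)-v_n)\dd x$ are positive constants, and $U^S$ never leaves the closed set
\[
\mathcal C_S=\Big\{u\in L^2(D):\ u\ge v,\quad\int_{I_n}(u-v)\dd x=M_n{\bf 1}_{n\in S}\ \text{ for all }n\Big\}.
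\]
For $S\ne\emptyset$ this proves (i). The Krylov--Bogoliubov theorem, applied to $U^S$, gives an invariant measure concentrated on $\mathcal C_S$. Almost all of its ergodic components are concentrated on $\mathcal C_S$ as well. The sets $\mathcal C_S$ are pairwise disjoint, which proves (ii).
\end{proof}

\section{Brownian noise: proof of Theorem \ref{thm:brown}}\label{sec:brown}
By Proposition \ref{prop:many}, it suffices to find confining coefficients with $l=1$ and $\eta_0=0$. We first construct two profiles $Y_\pm$ such that random switching between them balances the drift. We then replace the switching by a fast diffusion.

For $x>0$ write $\theta=\omega\log x+\theta_0$, where $\omega$ is large and the phase $\theta_0$ will be chosen at the end. A function has \emph{degree} $\beta$ if it equals $x^\beta P(\theta)$ with $P$ smooth and $2\pi$-periodic. Differentiation lowers the degree by one. For $\beta>0$, integration from $0$ raises the degree from $\beta-1$ to $\beta$:
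\begin{equation}\label{eq:primitive}
\int_0^xs^{\beta-1}P(\omega\log s+\theta_0)\dd s=x^\beta\int_0^1r^{\beta-1}P(\theta+\omega\log r)\dd r.
\end{equation}
All $O(\cdot)$ terms are uniform in $\theta$.

\subsection{Two self-similar profiles}
\begin{lem}\label{lem:resonance}
For large $\omega$ there are $g$ of degree $\alpha$ and $a$ of degree $2$ such that
\begin{equation}\label{eq:ode}
(ag')'+\omega^2g=0,
\end{equation}
\[
a=x^2\big(1+O(\omega^{-1})\big),\qquad g'=\tfrac14x^{\alpha-1}\big(\sin\theta+O(\omega^{-1})\big),\qquad g=x^\alpha\gamma(\theta).
\]
Here $\gamma=O(\omega^{-1})$ is a trigonometric polynomial which changes sign.
\end{lem}
\begin{proof}
Let $e=(2\alpha+1)/(2\omega)$, and set
\[
\Gamma=\sin\theta-e\sin^2\theta\cos\theta,\qquad G=\tfrac14x^{\alpha+1}\Gamma(\theta),\qquad g=-\omega^{-2}G'.
\]
Then $\gamma=-\frac1{4\omega}\cos\theta+O(\omega^{-2})$, and
\[
g'=-\tfrac14x^{\alpha-1}\big(\Gamma''+2e\Gamma'+\alpha(\alpha+1)\omega^{-2}\Gamma\big).
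\]
A direct computation gives
\[
\Gamma''+2e\Gamma'=-\sin\theta\,\big(1-9e\sin\theta\cos\theta+2e^2(2\cos^2\theta-\sin^2\theta)\big).
\]
Thus $4x^{1-\alpha}g'$ and $4x^{-\alpha-1}G$ are both equal to $\sin\theta$ times a trigonometric polynomial of the form $1+O(\omega^{-1})$. So $a=G/g'$ is smooth and has the stated form, and $(ag')'=G'=-\omega^2g$.
\end{proof}

For real numbers $a,q$ with $a>(2|q|)^{p-2}$, define $L=L(a,q)>|q|$ and $V=V(a,q)>0$ by
\begin{equation}\label{eq:LV}
\frac12\int_{-1}^1(L+\zeta q)^{p-2}\dd\zeta=a,\qquad V^{p-1}=\frac{(L+q)^{p-1}+(L-q)^{p-1}}2.
\end{equation}
The integral increases strictly to infinity with $L$ and is smaller than $a$ at $L=|q|$. Hence $L$ is well defined, and $L,V$ are smooth by the implicit function theorem. Replacing $(a,q)$ by $(r^{p-2}a,rq)$, $r>0$, multiplies both by $r$. From \eqref{eq:LV},
\begin{equation}\label{eq:fluxes}
A(-L\pm q)=A(-V)\pm(p-1)aq.
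\end{equation}
Since $p>2$, strict convexity gives
\begin{equation}\label{eq:ratchet}
V\ge L,\qquad\text{with equality only for }q=0.
\end{equation}
This is the ratchet effect: at equal mean flux, a fluctuating slope has a different mean from a constant one.

\begin{lem}\label{lem:two-state}
For large $\omega$ there are $\ell,v_*,f_*$ of degree $\alpha$ and constants $c,\Lambda>0$ with the following properties. One has $-\Delta_pv_*=f_*$, $v_*'<0$ and $\ell'<-|g'|$, and the functions $Y_\pm=\ell\pm g$ satisfy
\begin{equation}\label{eq:two-state}
\Delta_pY_\pm+f_*=\mp\Lambda g,\qquad|Y_\pm-v_*-cx^\alpha|\le\tfrac1{20}\,c\,x^\alpha.
\end{equation}
\end{lem}
\begin{proof}
By Lemma \ref{lem:resonance} and \eqref{eq:alpha}, $a>(2|g'|)^{p-2}$ for large $\omega$. Put
\[
\ell=-\int_0^xL(a,g'),\qquad v_*=-\int_0^xV(a,g'),\qquad f_*=-\Delta_pv_*,\qquad\Lambda=(p-1)\omega^2.
\]
These functions have degree $\alpha$. Differentiating \eqref{eq:fluxes} and using \eqref{eq:ode}, we obtain the equation in \eqref{eq:two-state}. Next,
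\[
\ell'-v_*'=x^{\alpha-1}\big(P(\theta)+O(\omega^{-1})\big),\qquad P(\theta)=(V-L)\big(1,\tfrac14\sin\theta\big).
\]
The function $P$ does not depend on $\omega$, and its mean $\bar P$ is positive by \eqref{eq:ratchet}. Integrating the mean-free part of $P$ by parts in \eqref{eq:primitive}, we find
\begin{equation}\label{eq:gap}
\ell-v_*=x^\alpha\big(c+O(\omega^{-1})\big),\qquad c=\bar P/\alpha.
\end{equation}
As $\gamma=O(\omega^{-1})$, the inequality in \eqref{eq:two-state} follows.
\end{proof}

\subsection{The supersolution}
Fix $\omega$ so large that Lemma \ref{lem:two-state} holds and $|\gamma|\le1$. Constants may now depend on $\omega$. For $0<\delta\le\frac14$ and $\zeta\in[-1,1]$ set
\[
\Phi(\zeta,x)=\ell+\zeta g+\delta\zeta^2\gamma g,\qquad\text{so that}\quad\Phi_\zeta=g\,(1+2\delta\zeta\gamma),\quad\Phi_{\zeta\zeta}=2\delta x^\alpha\gamma^2.
\]
Let $Z$ solve
\[
{\rm d}Z=-\Lambda Z\dd t+\delta^{-1}(1-Z^2)\dd W,\qquad Z(0)=0.
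\]
At $\pm1$ the diffusion coefficient vanishes and the drift points inward, so $Z$ stays in $[-1,1]$. Denote its generator by $\mathcal L$. We define
\[
Y(t,x)=\Phi(Z(t),x)\ \text{ for }x>0,\qquad Y(t,x)=0\ \text{ for }x\le0,
\]
and choose the coefficients so that $Y$ is a supersolution.

\smallskip
\noindent{\bf Step (a): the noise coefficient.} If $g(x)\ne0$, then $\Phi(\cdot,x)$ is strictly monotone. On the relatively open set
\[
\mathcal O=\{(x,\Phi(\zeta,x)):\ 0<x\le1,\ g(x)\ne0,\ |\zeta|<1\}\subset(-\infty,1]\times\R
\]
we may therefore define
\[
{\tt h}_0(x,\Phi(\zeta,x))=\delta^{-1}(1-\zeta^2)\,\Phi_\zeta(\zeta,x).
\]
Put ${\tt h}_0=0$ elsewhere. The displayed identity then also holds when $g(x)=0$ or $|\zeta|=1$. In $\mathcal O$,
\[
\partial_\xi{\tt h}_0=-\frac{2\zeta}\delta+\frac{2(1-\zeta^2)\gamma}{1+2\delta\zeta\gamma},\qquad
\partial_x{\tt h}_0=\frac{1-\zeta^2}\delta\,\Phi_{\zeta x}-\Phi_x\,\partial_\xi{\tt h}_0.
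\]
Both derivatives are bounded, because $\Phi_x$ and $\Phi_{\zeta x}$ are $O(x^{\alpha-1})$. Also ${\tt h}_0$ tends to zero at the relative boundary of $\mathcal O$. Hence ${\tt h}_0$ is Lipschitz on $(-\infty,1]\times\R$.

\smallskip
\noindent{\bf Step (b): the force.} Define
\[
f_\delta(x)=\min_{|\zeta|\le1}\big(\mathcal L\Phi-\Delta_p\Phi\big)(\zeta,x),\qquad x>0.
\]
Since $\ell'<-|g'|$, periodicity gives $\Phi_x\le-C^{-1}x^{\alpha-1}$ for small $\delta$. So $x^{-\alpha}\Delta_p\Phi$ is a smooth function of $(\delta,\zeta,\theta)$, up to $\delta=0$. Therefore
\[
\mathcal L\Phi-\Delta_p\Phi=f_*+x^\alpha\Big(\delta^{-1}(1-\zeta^2)^2\gamma^2+R(\zeta,\theta)+O(\delta)\Big),
\]
where $x^\alpha R=-\Lambda\zeta g-\Delta_p(\ell+\zeta g)-f_*$. By \eqref{eq:two-state}, the smooth function $R$ vanishes at $\zeta=\pm1$, so $|R|\le C(1-\zeta^2)$. Minimizing over $\zeta$, we get
\[
-C\delta-C\min\{1,\delta\gamma^{-2}\}\le x^{-\alpha}(f_\delta-f_*)\le C\delta.
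\]
The middle term is a Lipschitz periodic function of $\theta$, and $\gamma$ has finitely many zeros in a period. Hence the middle term tends to zero in $L^1(0,2\pi)$ as $\delta\to0$. By \eqref{eq:primitive},
\[
\sup_{x>0}\,x^{-\alpha-1}\int_0^x|f_\delta-f_*|\longrightarrow0.
\]
Let $v_\delta(0)=0$ and $A(v_\delta')=-\int_0^xf_\delta$. As $A^{-1}$ is uniformly continuous, $x^{1-\alpha}(v_\delta'-v_*')\to0$ uniformly. In view of \eqref{eq:two-state}, we can fix $\delta$ so small that
\begin{equation}\label{eq:inside}
v_\delta'<0,\qquad|\Phi(\zeta,x)-v_\delta(x)-cx^\alpha|\le\tfrac1{10}\,c\,x^\alpha\quad\text{for all }x>0,\ |\zeta|\le1.
\end{equation}

Since $v_\delta'<0$, the function $f_\delta$ is positive for some value of $\theta$. Choose $\theta_0$ so that $f_\delta(1)>0$. For small $\delta'>0$ set
\[
f_0(x)=f_\delta(x)\min\{1,(1-x)/\delta'\}\ \text{ on }(0,1],\qquad f_0=0\ \text{ on }(-\infty,0].
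\]
Then $f_0$ is Lipschitz, $f_0(1)=0$, and $f_0\le f_\delta$ on $(0,1]$. The associated function $v_0$ equals $v_\delta$ on $(0,1-\delta']$ and tends to $v_\delta$ uniformly as $\delta'\to0$. By \eqref{eq:inside}, for small $\delta'$ all points $(x,\Phi(\zeta,x))$ with $0<x\le1$ lie in the set $\mathcal H$ of Definition \ref{defi:confining}.

\smallskip
\noindent{\bf Step (c): conclusion.} For $0<x<1$, It\^o's formula gives
\[
{\rm d}Y=\mathcal L\Phi(Z,x)\dd t+{\tt h}_0(x,Y)\dd W,\qquad\text{and}\qquad\mathcal L\Phi(Z,x)\ge\Delta_pY+f_0.
\]
All terms vanish for $x\le0$. The flux $A(Y_x)=O(x_+^{\alpha+1})$ is $C^1$ across $x=0$. So $Y$ is a supersolution on $(-1,1)$ with graph in $\mathcal H$, and $(f_0,{\tt h}_0,0)$ is confining. This proves Theorem \ref{thm:brown}.\qed

\section{L\'evy noise without force: proof of Theorem \ref{thm:levy}}\label{sec:levy}
We now need confining coefficients with $f_0=0$, ${\tt h}_0=0$ and $\lambda^*<1$. There is no background slope to exploit. Instead, each jump will imprint a fine oscillation whose relaxation carries mass away from the free boundary.

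\subsection{Transport by relaxation}
Let $\T=\R/\mathbb Z$, with variable $\sigma$. Let $S_t$ be the semigroup of $\psi_t=(A(\psi_\sigma))_\sigma$ on the mean-free functions in $L^2(\T)$. We have $\frac12\frac{\rm d}{{\rm d}t}\|S_t\psi\|_2^2=-\|\partial_\sigma S_t\psi\|_p^p$ and $\|S_t\psi\|_2\le\|\partial_\sigma S_t\psi\|_p$. It follows that
\begin{equation}\label{eq:tail0}
\int_t^\infty\|A(\partial_\sigma S_s\psi)\|_1\dd s\le\|S_t\psi\|_2\le\min\{\|\psi\|_2,\,Ct^{-1/(p-2)}\}.
\end{equation}
So the total transport
\[
Q(\psi)=\int_0^\infty\!\!\int_\T A(\partial_\sigma S_t\psi)\dd\sigma\dd t
\]
is well defined. Its analogue for the heat equation vanishes identically.

\begin{lem}\label{lem:Q}
There is a mean-free trigonometric polynomial $\psi_0$ with $\|\psi_0\|_\infty\le\frac1{50}$ and $Q(\psi_0)<0$.
\end{lem}
\begin{proof}
By monotonicity, $\int_0^\infty\|\partial_\sigma S_t\psi-\partial_\sigma S_t\tilde\psi\|_p^p\dd t\le C\|\psi-\tilde\psi\|_2^2$. Together with \eqref{eq:tail0}, this shows that $Q$ is continuous in $L^2$. From $S_t(r\psi)=rS_{|r|^{p-2}t}\psi$ we get $Q(r\psi)=rQ(\psi)$ for all real $r$. So it is enough to show that $Q\not\equiv0$.

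Let $\psi$ be the mean-free sawtooth with slope $2$ on one third of $\T$ and slope $-1$ on the rest. As $t\downarrow0$, $S_t\psi\to\psi$ in $L^2$, while $\|\partial_\sigma S_t\psi\|_p\le\|\psi'\|_p$. By uniform convexity, the convergence holds in $W^{1,p}$. Hence
\[
\frac{Q(\psi)-Q(S_t\psi)}t=\frac1t\int_0^t\!\!\int_\T A(\partial_\sigma S_s\psi)\dd\sigma\dd s\longrightarrow\int_\T A(\psi')\dd\sigma=\frac{2^{p-1}-2}3\ne0.\qedhere
\]
\end{proof}

\subsection{A self-similar problem on the circle}
For $\kappa>0$ put $\kappa_0=\alpha\kappa$ and $\kappa_1=(\alpha+1)\kappa$. If $y(x)=(\kappa x)^\alpha w(\kappa^{-1}\log x)$, then by \eqref{eq:alpha}
\begin{equation}\label{eq:log}
y_x=(\kappa x)^{\alpha-1}(w_\sigma+\kappa_0w),\qquad\Delta_py=(\kappa x)^\alpha\mathcal Aw,\qquad\mathcal Aw:=(\partial_\sigma+\kappa_1)A(w_\sigma+\kappa_0w).
\end{equation}
Fix $\psi_0$ from Lemma \ref{lem:Q}, and set
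\[
\mu=\kappa^{p-4/3},\qquad T=\kappa^{5/3-p}.
\]

\begin{lem}\label{lem:relax}
For small $\kappa$ there are a time $t_*>0$, a constant $w_*\in[\frac{24}{25},1)$ and a weak solution $w\in C([0,t_*];L^2(\T))\cap L^p(0,t_*;W^{1,p}(\T))$ of
\begin{equation}\label{eq:w}
w_t=\mathcal Aw+\mu(w-1),\qquad w(0)=1+\kappa^2+\psi_0,
\end{equation}
such that
\[
|w-1|\le\tfrac1{25},\qquad w(t_*)\le w_*,\qquad\mathcal Aw_*+\mu(w_*-1)\le0.
\]
\end{lem}
\begin{proof}
Constants in this proof do not depend on $\kappa$.

\smallskip
\noindent{\bf Step (i): a-priori estimates.} The estimates of this step hold for weak solutions and for their Galerkin approximations by trigonometric polynomials. Write
\[
\bar w=\int_\T w,\qquad\psi=w-\bar w,\qquad q=\psi_\sigma+\kappa_0\psi,\qquad B=A(q+\kappa_0\bar w)-A(\kappa_0\bar w).
\]
Testing \eqref{eq:w} with $1$ and with $\psi$, we get
\begin{align}
\bar w'&=\kappa_1\int_\T B+\kappa_1A(\kappa_0\bar w)+\mu(\bar w-1),\label{eq:mean}\\
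\frac12\frac{\rm d}{{\rm d}t}\|\psi\|_2^2&=-\int_\T Bq+(\kappa_0+\kappa_1)\int_\T B\psi+\mu\|\psi\|_2^2.\label{eq:osc}
\end{align}
We work on the largest initial subinterval of $[0,T]$ on which $\frac12\le\bar w\le2$. There $B$ has the sign of $q$, and $|B|$ is comparable to $(|q|+\kappa)^{p-2}|q|$, which is an increasing function of $|q|$. Since $\psi$ is mean-free, $\|\psi\|_\infty\le\|\psi_\sigma\|_1$, and so $\|\psi\|_\infty\le2\|q\|_1$ for small $\kappa$. By Chebyshev's inequality for similarly ordered functions,
\begin{equation}\label{eq:cheb}
\|B\|_1\|\psi\|_\infty\le C\int_\T Bq.
\end{equation}
We also have
\begin{equation}\label{eq:coercive}
\kappa^{p-2}\|\psi\|_\infty^2\le C\int_\T Bq,\qquad\|\psi\|_\infty^p+\|q\|_p^p\le C\int_\T Bq.
\end{equation}
Thus the last two terms of \eqref{eq:osc} are at most $C(\kappa+\kappa^{2/3})\int Bq$. For small $\kappa$ we obtain $\frac{\rm d}{{\rm d}t}\|\psi\|_2^2+\int Bq\le0$. Hence, for $s\le t$,
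\begin{equation}\label{eq:decay}
\|\psi(t)\|_2\le\min\{\|\psi_0\|_2,\,Ct^{-1/(p-2)}\},\qquad\int_s^t\big(\|\psi\|_\infty^p+\|q\|_p^p\big)\le C\|\psi(s)\|_2^2.
\end{equation}
By \eqref{eq:cheb}, $\|B\|_1\le-C\frac{\rm d}{{\rm d}t}\|\psi\|_2$ as long as $\psi\ne0$, and $B=0$ afterwards. Therefore
\begin{equation}\label{eq:tail}
\int_s^t\|B\|_1\le C\|\psi(s)\|_2.
\end{equation}
In \eqref{eq:mean} we have $\kappa_1A(\kappa_0\bar w)\le C\kappa^p$, while $\kappa^pT=\kappa^{5/3}$ and $\mu T=\kappa^{1/3}$. By \eqref{eq:tail} and Gronwall's lemma, $|\bar w-1|\le C\kappa$. So all these estimates hold on the whole of $[0,T]$, and there
\begin{equation}\label{eq:mean2}
\bar w(t)=1+\kappa_1\int_0^t\!\!\int_\T B+O(\kappa^{4/3}).
\end{equation}

\smallskip
\noindent{\bf Step (ii): existence.} For fixed $\kappa$, the Galerkin approximations $w^j$ are bounded in $L^\infty(0,T;L^2)\cap L^p(0,T;W^{1,p})$. Their time derivatives are bounded in $L^{p'}(0,T;H^{-2})$. By the Aubin--Lions lemma, a subsequence converges to some $w$ strongly in $L^p((0,T)\times\T)$. We may assume that $F^j=w^j_\sigma+\kappa_0w^j$ converges weakly to $F=w_\sigma+\kappa_0w$, and $A(F^j)$ weakly to some $\Xi$. In the energy identity
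\[
\frac12\|w^j(T)\|_2^2+\iint A(F^j)F^j=\frac12\|w(0)\|_2^2+(\kappa_0+\kappa_1)\iint A(F^j)w^j+\mu\iint(w^j-1)w^j,
\]
the right-hand side converges. Comparing with the energy identity of the limit equation, we get $\limsup\iint A(F^j)F^j\le\iint\Xi F$. Minty's argument gives $\Xi=A(F)$. So $w$ is a weak solution on $[0,T]$.

\smallskip
\noindent{\bf Step (iii): uniform bound.} Let $k_\pm(t)$ be the spatially constant solutions of the equation in \eqref{eq:w} with $k_\pm(0)=1\pm\frac1{40}$. As $(\kappa^p+\mu)T\to0$, they satisfy $|k_\pm-1|\le\frac1{25}$ on $[0,T]$. Let $\phi$ be $\max(w-k_+,0)$ or $\min(w-k_-,0)$, so that $\phi(0)=0$. With $\tilde q=\phi_\sigma+\kappa_0\phi$,
\[
\frac12\frac{\rm d}{{\rm d}t}\|\phi\|_2^2=-\int_\T\big(A(\tilde q+\kappa_0k_\pm)-A(\kappa_0k_\pm)\big)\big(\tilde q-(\kappa_0+\kappa_1)\phi\big)+\mu\|\phi\|_2^2.
\]
The product under the integral is non-negative where $|\tilde q|\ge(\kappa_0+\kappa_1)|\phi|$. Elsewhere its modulus is at most $C(1+|\phi|)^{p-2}\phi^2$. Since $\|\phi\|_\infty\in L^p(0,T)$, Gronwall's lemma gives $\phi=0$. Thus $|w-1|\le\frac1{25}$.

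\smallskip
\noindent{\bf Step (iv): the limit $\kappa\to0$.} Fix $s>0$ and put $F^0=\partial_\sigma S_t\psi_0$. Test the difference of the equations for $w$ and $S_t\psi_0$ with $\phi=\psi-S_t\psi_0$. Since $\phi(0)=0$ and $\phi_\sigma=F-F^0-\kappa_0w$, we get
\[
\int_0^s\!\!\int_\T(A(F)-A(F^0))(F-F^0)\le\int_0^s\!\!\int_\T\Big(\kappa_0(A(F)-A(F^0))w+\kappa_1A(F)\phi+\mu(w-1)\phi\Big).
\]
By \eqref{eq:decay}, the right-hand side is at most $C(s)(\kappa+\mu)$. So $F\to F^0$ in $L^p((0,s)\times\T)$, and $B\to A(F^0)$ in $L^1((0,s)\times\T)$. By \eqref{eq:tail0}, \eqref{eq:decay} and \eqref{eq:tail}, the times after $s$ contribute at most $Cs^{-1/(p-2)}$ to the integrals of $B$ and of $A(F^0)$. Since $T\to\infty$ and $s$ is arbitrary,
\begin{equation}\label{eq:limitQ}
\sup_{T/2\le t\le T}\Big|\int_0^t\!\!\int_\T B-Q(\psi_0)\Big|\longrightarrow0\qquad\text{as }\kappa\to0.
\end{equation}

\smallskip
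\noindent{\bf Step (v): choice of $t_*$ and $w_*$.} By \eqref{eq:decay}, $\int_{T/2}^T\|\psi\|_\infty^p\le CT^{-2/(p-2)}$. Hence there is $t_*\in[T/2,T]$ with
\[
\|\psi(t_*)\|_\infty\le CT^{-1/(p-2)}=C\kappa^{(p-5/3)/(p-2)}=o(\kappa).
\]
From \eqref{eq:mean2} and \eqref{eq:limitQ} we get, for small $\kappa$,
\[
w(t_*)\le1+\kappa_1Q(\psi_0)+o(\kappa)\le w_*:=1+\tfrac12\kappa_1Q(\psi_0)<1.
\]
Finally, $\mathcal Aw_*+\mu(w_*-1)\le\kappa_1\big(\kappa_0^{p-1}+\frac12\mu Q(\psi_0)\big)$. This is negative for small $\kappa$, because $\kappa^{p-1}/\mu\to0$.
\end{proof}

\subsection{The supersolution}
Fix $\kappa\le\frac12$ as in Lemma \ref{lem:relax}, and redefine $w(t)=w_*$ for $t\ge t_*$. Let $n$ exceed the degree of the trigonometric polynomial $\psi_0$, and set
\[
{\tt E}=\Big\{0,\frac1n,\dots,\frac{n-1}n\Big\},\qquad\lambda^*=1-\kappa^2,\qquad m(\{z\})=\frac\mu{n\lambda^*}.
\]
Then $\sum_{z\in{\tt E}}\psi_0(\sigma+z)=0$. Define
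\[
H(\sigma,r)=\begin{cases}\psi_0(\sigma)-\lambda^*(r-1),&|r-1|\le\frac1{25},\\0,&|r-1|\ge\frac15,\end{cases}
\]
and interpolate linearly in $r$ on the two remaining intervals. The slopes there are at most $\frac38<\lambda^*$ in modulus. Put
\[
\eta_0(x,\xi;z)=(\kappa x)^\alpha H\big(\kappa^{-1}\log x+z,\ (\kappa x)^{-\alpha}\xi\big)\quad\text{for }0<x\le1,
\]
and $\eta_0=0$ for $x\le0$. Then $|\partial_\xi\eta_0|\le\lambda^*$ and $|\partial_x\eta_0|\le Cx_+^{\alpha-1}$. Moreover $\eta_0$ vanishes outside the set $\mathcal H$ given by $v_0=0$ and $c=\kappa^\alpha$.

Let $(\tau_j,z_j)_{j\ge1}$ be the successive jump times and marks of $N$, and let $\tau_0=z_0=0$. Define
\[
Y(t,x)=(\kappa x)^\alpha\,w\big(t-\tau_j,\ \kappa^{-1}\log x+z_j\big)\qquad\text{for }\tau_j\le t<\tau_{j+1},\ x>0,
\]
and $Y=0$ for $x\le0$. The graph of $Y$ lies in $\mathcal H$. The process satisfies \eqref{eq:class} on $(-1,1)$, by \eqref{eq:log} and because the number of jumps in bounded time is integrable. Since $|w-1|\le\frac1{25}$, the compensator contributes the drift
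\[
-\int_{\tt E}\eta_0(x,Y;z)\,m({\rm d}z)=(\kappa x)^\alpha\mu\,(w-1).
\]

Consider first the time between two jumps of $N$. By \eqref{eq:log} and Lemma \ref{lem:relax}, $Y$ solves the equation in $x>0$ until time $\tau_j+t_*$. If no new jump has occurred by then, $Y$ jumps upward and is afterwards a time-independent supersolution. No singular term arises at $x=0$, because by \eqref{eq:log}
\[
\frac1r\int_0^r|A(Y_x)|\dd x\le Cr^{\alpha+1}\|A(w_\sigma+\kappa_0w)\|_{L^1(\T)}\longrightarrow0\qquad\text{as }r\to0,
\]
locally in $L^1$ with respect to time.

At a jump of $N$ with mark $z$, write $\sigma=\kappa^{-1}\log x$ and $Y(t-)=(\kappa x)^\alpha w_-$. Then
\[
Y(t-)+\eta_0(x,Y(t-);z)=(\kappa x)^\alpha\big(1+\psi_0(\sigma+z)+\kappa^2(w_--1)\big)\le(\kappa x)^\alpha w(0,\sigma+z)=Y(t).
\]
So $Y$ is a supersolution on $(-1,1)$, and $(0,0,\eta_0)$ is confining. Theorem \ref{thm:levy} follows from Proposition \ref{prop:many}.\qed

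\section{Arbitrary domains: proof of Theorem \ref{thm:dim}}\label{sec:dim}
The reflection argument of Proposition \ref{prop:block} is one-dimensional. When $\lambda^*=1$ it can be avoided, because the solution can jump exactly between two profiles.

\smallskip
\noindent{\bf Step (a): radial profiles.} For large $\omega$ and $x\in\R^d$ put
\[
s=\frac{\omega^d-|x|^d}{d\,\omega^{d-1}},\qquad\varrho(s)=|\nabla s|^p=\Big(1-\frac{d\,s}\omega\Big)^{(d-1)p/d}.
\]
The field $\nabla s/|\nabla s|^2$ is divergence free away from the origin. Hence $\Delta_p[y(s)]=(\varrho A(y'))'$ there. For $0\le s\le2$ we have $\varrho=1+O(\omega^{-1})$.

Take $g$ and $a$ from Lemma \ref{lem:resonance} as functions of $s\in(0,1]$, with $\theta_0$ chosen so that $g(1)=0$. Extend them by $g(2-s)=-g(s)$ and $a(2-s)=a(s)$, and by zero outside $(0,2)$. Then \eqref{eq:ode} holds on $\R$. Define $\ell$ and $v$ by $\ell(0)=v(0)=0$ and
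\[
\ell'=-L(a/\varrho,g'),\quad v'=-V(a/\varrho,g')\quad\text{on }(0,2),\qquad\ell'=v'=0\quad\text{elsewhere}.
\]
As functions of $x$, the functions $v$ and $Y_\pm=\ell\pm g$ are Lipschitz, vanish for $|x|\ge\omega$, and are constant near the origin. The flux $\varrho A(v')$ is Lipschitz in $s$: it is continuous and piecewise smooth, with derivative $O(s^\alpha)$ near $0$ and $O((2-s)^\alpha)$ near $2$. So $f=-\Delta_pv$ is bounded. By \eqref{eq:fluxes} and \eqref{eq:ode},
\begin{equation}\label{eq:radial}
\Delta_pY_\pm+f=\mp\Lambda g\quad\text{in }\R^d,\qquad\Lambda=(p-1)\omega^2.
\end{equation}
The proof of \eqref{eq:gap} gives $\ell-v=s^\alpha(c+O(\omega^{-1}))$ for $0<s\le1$, and $\ell-v$ is non-decreasing in $s$ by \eqref{eq:ratchet}. As $\gamma=O(\omega^{-1})$, we can fix $\omega$ so that $\ell-v\ge3|g|$ everywhere.

\smallskip
\noindent{\bf Step (b): the jumps.} Let $J(q,r)=q-r$ for $|r|\le|q|$ and $J(q,r)=0$ for $|r|\ge3|q|$, and interpolate linearly in $r$ in between. Then $J$ is continuous and piecewise linear on $\R^2$, and $|\partial_rJ|\le1$. Set
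\[
\eta(x,\xi;\pm)=J(\pm g,\,\xi-\ell),\qquad m(\{+\})=m(\{-\})=\Lambda/2.
\]
Then {\bf A.3} holds with $\lambda^*=1$, and $\eta(x,v;\pm)=0$. A jump with mark $\pm$ sends both $Y_+$ and $Y_-$ to $Y_\pm$. The compensator contributes the drift $\pm\Lambda g$ at $Y_\pm$, so by \eqref{eq:radial} both profiles are at rest between jumps. Hence the solution starting from $Y_+$ is the symmetric Markov chain on $\{Y_+,Y_-\}$.

\smallskip
\noindent{\bf Step (c): superposition.} Choose disjoint balls $B(x_n,r_n\omega)$, $n\ge1$, with $r_n\le1$, inside a compact subset of $D$. Transplant the construction to the $n$-th ball by the scaling $y\mapsto r_n^\alpha y((\cdot-x_n)/r_n)$, as in Proposition \ref{prop:many}, and use the same $N$ in all balls. For non-empty $S\subset\{1,2,\dots\}$, let $Y_\pm^S$ equal the copy of $Y_\pm$ in the balls with $n\in S$, the copy of $v$ in the other balls, and zero elsewhere. The measures $\frac12(\delta_{Y_+^S}+\delta_{Y_-^S})$ are invariant, ergodic and pairwise distinct. The Dirac mass at the equilibrium is invariant because $\eta$ vanishes on its graph.\qed

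\section{Arbitrarily slow mixing: proof of Theorem \ref{thm:slow}}\label{sec:slow}
Take the equation of Theorem \ref{thm:brown} or of Theorem \ref{thm:levy}, and keep the notation $I_n,M_n,U^S$ from the proof of Proposition \ref{prop:many}. Let $W'$ be a further independent real Brownian motion. We add to the equation the term
\[
\chi(x)\tanh(u-v(x))\dd W',\qquad\chi(x)=\eps_n\,{\rm dist}(x,\partial I_n)\ \text{ for }x\in\overline{I_n},
\]
where the numbers $\eps_n\in(0,1]$ are chosen below. The new coefficient is Lipschitz, and $0<\chi\le1$ almost everywhere. In this section $u$ denotes a solution of the new equation.

\smallskip
\noindent{\it Proof of {\rm(i)}.} Put $X=u-v$, and apply It\^o's formula to $\int_D\Upsilon_\vartheta(X)\dd x$ with $\Upsilon_\vartheta(r)=\sqrt{r^2+\vartheta^2}$. The drift contributes a non-positive term, by monotonicity. All noise coefficients vanish on the graph of $v$ and $r^2\Upsilon_\vartheta''(r)\le\vartheta$, so the Brownian correction is $O(\vartheta)$. As $\vartheta\to0$, the integrand of the jump correction is dominated by $2|X|$ and tends to $|X+\eta|-|X|-\eta\,{\rm sgn}X$. This is zero, since $|\eta|\le|X|$. We obtain
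\begin{equation}\label{eq:L1}
0\le\|X(t)\|_1\le\|X(0)\|_1+\mathcal M(t)+\int_0^t\mathcal G(u(s))\dd W'(s),\qquad\mathcal G(u)=\int_D\chi\tanh|u-v|\dd x,
\end{equation}
where $\mathcal M$ is a martingale consisting of integrals with respect to $W$ and $\widetilde N$.

The right-hand side of \eqref{eq:L1} is a non-negative martingale, so its quadratic variation on $[0,\infty)$ is a.s.\ finite. Hence $\int_0^\infty\mathcal G(u(s))^2\dd s<\infty$ a.s., for every initial datum. If $\nu$ is an invariant measure, bounded convergence gives
\[
\int\mathcal G^2\dd\nu=\lim_{T\to\infty}\int\E\Big[\frac1T\int_0^T\mathcal G(u(s,u_0))^2\dd s\Big]\,\nu({\rm d}u_0)=0.
\]
Since $\chi>0$ a.e., $\nu=\delta_v$.

The averages $\frac1T\int_0^TP_t^*\delta_{u_0}\dd t$ therefore converge to $\delta_v$. With the moment bound \eqref{eq:energy}, this gives $\frac1T\int_0^T\E\|X(t)\|_1\dd t\to0$. By \eqref{eq:L1} and the Markov property, $\E\|X(t)\|_1$ is non-increasing. So it tends to zero.

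\smallskip
\noindent{\it Proof of {\rm(ii)}.} Let $U^{\{n\}}$ be the solution \eqref{eq:US} of the old equation, and let $u_n$ be the solution of the new equation with the same initial datum. Since $U^{\{n\}}=v$ outside $I_n$,
\[
|\chi\tanh(u_n-v)|\le|u_n-U^{\{n\}}|+\eps_n.
\]
It\^o's formula in $L^2$, monotonicity and Gronwall's lemma give
\[
\E\|u_n(t)-U^{\{n\}}(t)\|_2^2\le2\eps_n^2\,t\,e^{Ct},
\]
with $C$ independent of $n$ and of the sequence $(\eps_j)$. Choose $t_n\uparrow\infty$ such that $\rho(t)\le M_n/2$ for $t\ge t_n$. Then choose $\eps_n$ so small that $2\eps_n^2t_{n+1}e^{Ct_{n+1}}\le M_n^2/4$.

Let $u_0=U^S(0)$ with $S=\{1,2,\dots\}$. Then $u_0\ge u_n(0)$, and Lemma \ref{lem:comparison} gives $u(t,u_0)\ge u_n(t)$ for every $n$. For $t_n\le t\le t_{n+1}$ we conclude that
\[
\E\|u(t,u_0)-v\|_1\ge\E\int_D(u_n(t)-v)\dd x\ge M_n-\E\|u_n(t)-U^{\{n\}}(t)\|_2\ge\frac{M_n}2\ge\rho(t).
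\]
So (ii) holds for all $t\ge t_1$. The two choices of the starting equation give the two versions of the theorem.\qed

\end{document}
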